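# Learning with a Stale Twist: Monotone Wake–Sleep for Coupled Hidden Markov Models without the EM Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wake–sleep training of latent interacting particle systems alternates between fitting a twist function and updating the rates, so the twist is out of date during almost every update. We ask what happens if paths are drawn from the current rates times the old twist, with no correction. If the twist was exact when it was fitted, the wake phase cannot lower the likelihood at any of its rest points. At an interior rest point, the gain equals the Kullback–Leibler divergence from the stale proposal to the new posterior. The resulting algorithm also escapes the slowdown of EM under missing data. For a latent SIRS model in which a fraction $\epsilon$ of each snapshot is revealed, the local contraction factor of EM is $1-O(\epsilon)$. That of the stale-twist algorithm is bounded away from one, uniformly in $\epsilon$ and in the size of the graph, at any interaction strength.

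## 1 INTRODUCTION

Epidemics on contact networks and fires on a landscape are seldom recorded in full. One sees a few noisy snapshots, with many sites missing, and wants to learn the local rates of the underlying interacting particle system (IPS). The classical tool is EM, which never lowers the likelihood but becomes slow when most of the information is missing (Dempster et al., 1977).

Migliorini and Smyth (2026) scale likelihood-based learning to thousands of sites with a wake–sleep scheme. The sleep phase fits a twist, which approximates the likelihood of future observations. The wake phase updates the rates, using paths proposed from the prior rates multiplied by ratios of the twist.

The twist is thus fitted at one parameter value and used at others. Their training procedure (their Algorithm 2) guards against this twice: it freezes a lagged copy of the rates inside the proposal, and it reweights by sequential Monte Carlo. We ask what the wake phase does without either precaution. It then follows a biased vector field that need not be the gradient of any function. Our contributions are the following:

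- We prove an exact identity showing that this wake phase increases the likelihood by the amount by which the proposal has gone stale (Theorem 1). This yields a one-particle algorithm that finds stationary points with wake phases of any length (Theorem 2).
- We compute its local rate of convergence (Theorem 4). We show that the matrix governing this rate scales with the number of *revealed* entries, for every finite-range IPS and without any mixing assumption (Theorem 6).
- For the latent SIRS model, we obtain a contraction factor that is uniform in the dimension and in the masking probability. Any fixed amount of lag restores the slowdown of EM, and any fixed amount of extrapolation is unstable under sparse observations (Theorem 7).

## 2 BACKGROUND

### 2.1 Latent interacting particle systems

Let $\mathcal Z=\mathcal V^d$, with $\mathcal V$ finite and sites $\mathcal I=\{1,\dots,d\}$. Under the prior $P_\theta$, a path $Z_{[0,T]}$ starts from $p_0$ and moves from $z$ to $z^{i\to v}$ (site $i$ set to $v$) at rate $r^\theta_i(v\mid z)$.

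The data $Y$ consist of times $\tau_1<\dots<\tau_K$, independent of the path, and conditionally independent observations $y_k$ in a finite set. The potentials are $G_k(z)=p(y_k\mid Z_{\tau_k}=z)$. The objective is
$$\mathcal L(\theta)=\mathbb E_{\mathcal D}\log p_\theta(Y),$$
where $p_\theta(Y)$ is the likelihood given the times and $\mathcal D$ is any data distribution, for instance an empirical one. We assume:

- **(A1) Smooth rates.** The parameter set $\Theta\subset\mathbb R^n$ is compact and convex. On a neighborhood of $\Theta$, each rate is either identically zero, or smooth and positive.
- **(A2) Known, noisy observations.** The initial law, the law of the times and the potentials do not depend on $\theta$. The potentials are bounded below by a positive constant.

For a function $f$ of a time and a move, $\sum_{\rm jumps}f$ is its sum over the jumps of the path. We write $\int\!\sum f$ for the time integral of its sum over the allowed moves out of $Z_t$. A process with initial law $q_0$ and rates $q$ satisfies $\mathbb E\sum_{\rm jumps}f=\mathbb E\int\!\sum qf$, and has log path density
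$$\log q_0(Z_0)+\sum_{\rm jumps}\log q-\int\!\sum q. \tag{1}$$
All rates below are bounded, so jump counts have all exponential moments and we may differentiate under expectations. We work in continuous time throughout.

### 2.2 Twists and wake–sleep

The exact twist at a parameter $\phi$ and its concrete score are
$$h^\phi_t(z)=\mathbb E_{P_\phi}\Big[\prod_{\tau_k>t}G_k(Z_{\tau_k})\,\Big|\,Z_t=z\Big],\qquad s^\phi_{i,t}(v,z)=\frac{h^\phi_t(z^{i\to v})}{h^\phi_t(z)}.$$
Let $Q_{\theta,\phi}$ be the twist-induced proposal, with initial law proportional to $p_0h_0^\phi$ and rates $r^\theta s^\phi$. By Doob's $h$-transform, $Q_{\phi,\phi}$ is the posterior $P^\star_\phi$ (Migliorini and Smyth, 2026, Proposition 2). For $\theta\ne\phi$ we call the twist *stale*.

A wake step moves $\theta$ along the complete-data score of a sampled path,
$$U(\theta)=\sum_{\rm jumps}\nabla\log r^\theta-\int\!\sum\nabla r^\theta .$$
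Fisher's identity states that $\nabla\mathcal L(\theta)=\mathbb E_{\mathcal D}\mathbb E_{P^\star_\theta}U(\theta)$. With one particle and a lagged proposal, paths come from $Q_{\phi,\phi}$ throughout the phase, which therefore performs the M-step of EM. Without the lag they come from $Q_{\theta,\phi}$, and the mean update is
$$\mathbb E_{\mathcal D}\mathbb E_{Q_{\theta,\phi}}U(\theta)=\mathbb E_{\mathcal D}\mathbb E_{Q_{\theta,\phi}}\int\!\sum\nabla r^\theta\,(s^\phi-1). \tag{2}$$

## 3 LEARNING WITH A STALE TWIST

### 3.1 Likelihood gain of a wake phase

Draw $Y\sim\mathcal D$, one path from $Q_{\theta,\phi}$, and an independent point $\xi$ uniformly on the segment from $\phi$ to $\theta$. Define
$$\hat g=\int\!\sum\nabla r^{\xi}\,(s^\phi-1),\qquad g(\theta,\phi)=\mathbb E\,\hat g. \tag{3}$$
If the rates are affine in $\theta$, as in the SIRS model, then $\xi$ plays no role and $g$ is exactly the mean wake update (2). For neural rates, (3) only changes the point at which the rates are differentiated. In both cases $g(\phi,\phi)=\nabla\mathcal L(\phi)$.

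A *rest point* of the wake phase is a $\theta\in\Theta$ such that $(\vartheta-\theta)\cdot g(\theta,\phi)\le0$ for all $\vartheta\in\Theta$. In the interior, this means $g(\theta,\phi)=0$. We measure staleness by
$$\mathcal K(\theta,\phi)=\mathbb E_{\mathcal D}\,D_{\rm KL}(Q_{\theta,\phi}\,\|\,P^\star_\theta).$$

**Theorem 1 (Gain equals staleness).** *Under (A1)–(A2), for all $\theta,\phi\in\Theta$,*
$$\mathcal L(\theta)-\mathcal L(\phi)=(\theta-\phi)\cdot g(\theta,\phi)+\mathcal K(\theta,\phi). \tag{4}$$
*For every $\phi$ a rest point exists. Every rest point satisfies $\mathcal L(\theta)\ge\mathcal L(\phi)+\mathcal K(\theta,\phi)$, with equality if it is interior.*

The proof is in Appendix B.1. The divergence $\mathcal K$ is the error that importance weights are meant to remove. In (4) it counts toward the gain, however large it is.

### 3.2 Finite wake phases

We need not assume that the wake phase converges. It is enough to stop it at a random time.

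> **Algorithm 1: Wake–sleep with a stale twist**
>
> **Inputs:** initial $\theta$; step size $\eta\le1$; mean phase length $N>0$.
>
> **Repeat:**
> 1. *Sleep phase.* Set $\phi\leftarrow\theta$ and fit the twist $h^\phi$.
> 2. Draw $\nu$ from the geometric law on $\{0,1,\dots\}$ with mean $N$.
> 3. *Wake phase.* Repeat $\nu$ times: draw $\hat g$ as in (3), and replace $\theta$ by the projection of $\theta+\eta\hat g$ onto $\Theta$.

**Theorem 2.** *Assume (A1)–(A2), and let $\sigma^2=\sup_{\theta,\phi}\mathbb E|\hat g|^2$. A phase started at $\phi$ with the exact twist ends at a point $\theta^+$ satisfying*
$$\mathbb E\mathcal L(\theta^+)\ge\mathcal L(\phi)+\mathbb E\mathcal K(\theta^+,\phi)+\frac{\mathbb E|\theta^+-\phi|^2}{2\eta N}-\frac{\eta\sigma^2}2. \tag{5}$$
*Let $\phi_1,\dots,\phi_M$ be the starting points of $M$ successive phases, and let $\operatorname{gap}(\phi)=\max_{\vartheta\in\Theta}(\vartheta-\phi)\cdot\nabla\mathcal L(\phi)$. For a constant $C$ independent of $\eta$, $N$ and $M$,*
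$$\frac1M\sum_{m=1}^M\mathbb E\operatorname{gap}(\phi_m)\le C\Big(\sqrt{\eta N}+\frac1{\sqrt{\eta N}}\Big)\sqrt{\frac1M+\eta}.$$

See Appendix B.2. The only loss in (5) is the noise of a single step, whatever the length of the phase. The duration $\eta N$ can be held at any fixed value, so the twist need not track $\theta$ on a faster time scale.

**Approximate twists.** Let $\tilde Q$ have rates $r^\theta\tilde s$, for a learned score $\tilde s$ bounded above and away from zero. Define $\tilde g$ and $\tilde{\mathcal K}$ using $\tilde Q$ and $\tilde s$ in place of $Q_{\theta,\phi}$ and $s^\phi$. Let $\mathcal E_0$ be the mean KL divergence from the initial law of $\tilde Q$ to that of $P_\phi^\star$, and put
$$\mathcal E=\mathcal E_0+\mathbb E_{\mathcal D}\mathbb E_{\tilde Q}\int\!\sum r^\theta\,\frac{(\tilde s-s^\phi)^2}{\min(\tilde s,s^\phi)}.$$

**Proposition 3.** *Let $\bar n$ be the mean number of jumps under $\tilde Q$, and let $\rho=\max|1-r^\phi/r^\theta|$ over allowed moves. Then*
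$$\mathcal L(\theta)-\mathcal L(\phi)\ge(\theta-\phi)\cdot\tilde g+\tilde{\mathcal K}-\mathcal E-\rho\sqrt{\bar n\,\mathcal E}.$$

A small error per site therefore costs a small amount of likelihood per site. The proof is in Appendix B.3.

### 3.3 Rate of convergence

Let $\theta^\circ$ be an interior stationary point of $\mathcal L$. With all quantities evaluated at $\theta=\phi=\theta^\circ$, define
$$H=-\nabla^2\mathcal L,\qquad J=-\partial_\theta g,\qquad A=\int\!\sum\nabla r\,(s-1),\qquad \Sigma=\mathbb E_{\mathcal D}\operatorname{Cov}_{P^\star}(A).$$
We write $\|x\|_H^2=x^\top Hx$, and likewise for $\Sigma$.

**Theorem 4.** *Under (A1)–(A2), $J+J^\top=H+\Sigma$. Suppose that $H\succ0$. For $\phi$ near $\theta^\circ$, there is a unique rest point near $\theta^\circ$, and it is asymptotically stable for the wake flow $\dot\theta=g(\theta,\phi)$. Its Jacobian with respect to $\phi$ at $\theta^\circ$ is $\Gamma=\mathrm{Id}-J^{-1}H$, and*
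$$\|\Gamma x\|_H^2=\|x\|_H^2-\|J^{-1}Hx\|_\Sigma^2. \tag{6}$$

See Appendix B.4. The corresponding Jacobian for EM is $\mathrm{Id}-H_{\rm c}^{-1}H$, where $H_{\rm c}=-\mathbb E_{\mathcal D}\mathbb E_{P^\star}\nabla U$ is the complete-data information. Dropping the lag replaces $H_{\rm c}$ by $J$.

**Lag and weights.** To compare the two schemes within one family, let the proposal follow a fraction $\omega$ of the parameter change. Put $\vartheta=\phi+\omega(\theta-\phi)$, draw $S$ independent paths from $Q_{\vartheta,\phi}$, and average $U(\theta)$ with self-normalized importance weights for $P^\star_\theta$. Call the mean update $g_{\omega,S}(\theta,\phi)$. The case $\omega=0$, $S=1$ is EM.

**Proposition 5.** *Suppose the rates are affine. For $\omega\in[0,1]$,*
$$\mathcal L(\theta)-\mathcal L(\phi)\ge(\theta-\phi)\cdot g_{\omega,1}(\theta,\phi).$$
*For every $\omega$ and $S$, the matrix $J_{\omega,S}=-\partial_\theta g_{\omega,S}(\theta^\circ,\theta^\circ)$ satisfies*
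$$S\,J_{\omega,S}=(1-\omega)H_{\rm c}+\omega J+(S-1)H. \tag{7}$$
*When it is invertible, the rest point has Jacobian $\Gamma_{\omega,S}=\mathrm{Id}-J_{\omega,S}^{-1}H$.*

The proof is in Appendix B.5.

### 3.4 Masked observations in high dimension

The matrix $H_{\rm c}$ grows with the total number of jumps, observed or not. We now show that $J$ does not. We use the following description of a finite-range IPS.

- **(A3) Local dynamics.** The generator is $L^\theta f=\sum_\ell\lambda_\ell(\theta)(f\circ\Phi_\ell-f)$. Each map $\Phi_\ell$ reads only the sites in a set $D_\ell$, its *support*, and can change only one fixed site of $D_\ell$. For some $b\ge1$, each support has at most $b$ sites and meets the supports of at most $b$ labels, including its own. At $\theta^\circ$, we have $0<\lambda_\ell\le b$ and $|\nabla\log\lambda_\ell|\le b$.

**Theorem 6.** *Assume (A1)–(A3), and let $\mathcal D$ be the law of the data at $\theta^\circ$. Suppose that each entry of each snapshot is independently masked with probability $1-\epsilon$, and is otherwise seen through an independent single-site channel. Then*
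$$\|J\|\le C\epsilon d,$$
*where $C$ depends only on $b$, $K$ and $T$.*

The theorem assumes no decay of correlations under the posterior, and no dimension-free bound on the concrete score. The proof, in Appendix B.6, expresses $J$ through two conditional expectations of quantities that involve only the causal past of the revealed entries.

## 4 APPLICATIONS

### 4.1 Latent SIRS model

**Model.** We take the rates and observation model of Migliorini and Smyth (2026), on a graph of maximum degree at most $\Delta$, with all sites initially susceptible. Site $i$ makes the moves
$$\mathsf S\to\mathsf I\ \text{ at rate }\ \alpha_0+\alpha_1\sum_jw_{ij}\mathbf 1\{z^j=\mathsf I\},\qquad \mathsf I\to\mathsf R\ \text{ at rate }\ \beta,\qquad \mathsf R\to\mathsf S\ \text{ at rate }\ \gamma.$$
The weights $w_{ij}\in[0,1]$ vanish off the edges and satisfy $\bar w:=d^{-1}\sum_{i,j}w_{ij}\ge w_0>0$.

The $K$ snapshot times are independent and uniform on $[0,T]$. Each entry is revealed with probability $\epsilon\in(0,1/2]$, and a revealed entry takes each wrong value with probability $\delta\in(0,1/3)$. The data come from an arbitrary positive parameter $\theta^\circ=(\alpha_0,\alpha_1,\beta,\gamma)$, and all four coordinates are learned.

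**Theorem 7.** *There are constants $c,C>0$, depending only on $(\theta^\circ,\Delta,w_0,K,T,\delta)$, such that the following hold for every $d$, $\epsilon$ and $S\ge1$.*

1. *Without lag, $H\succ0$ and $\|\Gamma_{1,S}\,x\|_H\le(1-c)\|x\|_H$ for all $x$.*
2. *If $\omega\in[0,2]$ and $|1-\omega|\ge CS\epsilon$, every eigenvalue of $\Gamma_{\omega,S}$ lies within $CS\epsilon/|1-\omega|$ of $1$. If in addition $\omega>1$, every eigenvalue has modulus greater than $1$.*

The proof is in Appendix B.7.

**Consequences.** To halve the error near $\theta^\circ$, EM needs $\Omega(1/\epsilon)$ sleep phases, and a lagged proposal with $S$ weighted particles needs $\Omega(1/(S\epsilon))$. The stale twist needs $O(1)$ phases with one particle. Among fixed values of $\omega$, only $\omega=1$ remains both stable and fast as $\epsilon\to0$.

The cost is not moved into the wake phase. The proof gives $J+J^\top\succeq c\epsilon d\,\mathrm{Id}$ and $\|J\|\le C\epsilon d$, so the linearized wake problem is uniformly well conditioned. At $\theta^\circ$, the estimator (3) has second moment $\operatorname{tr}(H+\Sigma)=O(\epsilon d)$, whereas that of $U$ is $\Omega(d)$.

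### 4.2 A two-state chain

The constants in Theorem 7 are not explicit, so we give a case that can be computed. A chain on $\{0,1\}$ starts from the uniform law, moves $0\to1$ at rate $\theta$, and moves $1\to0$ at rate $1$. Let $\theta^\circ=1$. We observe $Z_T$, flipped with probability $(1-\kappa)/2$, where $0<\kappa<1$.

Put $x=e^{-2(T-t)}$. For the observation $y=1$,
$$h_t(0)=\frac{1-\kappa x}2,\qquad h_t(1)-h_t(0)=\kappa x,\qquad \partial_\theta h_t(0)=\frac\kappa4(1-x-x\log x).$$
Substituting these and their complements for $y=0$ into Lemma 8 gives $J$, while $H$ and $H_{\rm c}$ are direct:
$$J=\frac{\kappa^2}4\int_{e^{-2T}}^1\frac{1-x-x\log x}{1-\kappa^2x^2}\,dx,\qquad H=\frac{\kappa^2}4(1-e^{-2T})^2,\qquad H_{\rm c}=\frac T2.$$

The contraction factor of EM is thus at least $1-\kappa^2/(2T)$. As $T\to\infty$, the ratio $J/H$ tends to a limit that increases with $\kappa$ from $3/4$ to $\log2+\pi^2/24$. The limit of $\Gamma$ therefore lies in $(-1/3,\,0.095)$. In the long-gap limit, where EM stalls, each stale-twist phase divides the local error by at least three, at every noise level.

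## 5 CONCLUSIONS

A proposal built from the current rates and an old twist defines a monotone likelihood method in its own right. It needs no weights, no resampling and no differentiation through the sampler. In the SIRS model, its local rate is unaffected by heavy masking or by the size of the graph.

Apart from Proposition 3, our results assume that each sleep phase returns the exact twist. The rates are asymptotic, as in the classical theory of EM, and we have not shown that the neighborhood in which they apply is uniform in $d$. Exact gradient ascent with a step tuned to $1/(\epsilon d)$ would have a comparable local rate. Here the wake phase finds a move of that size itself, and its rest points never lower the likelihood. The behavior with neural twists on real data remains to be tested.

# Supplementary Materials

## A Background

**Learning latent jump processes.** EM for discretely observed chains and for continuous-time hidden Markov models is developed by Bladt and Sørensen (2005) and Liu et al. (2015). Monotone accelerations of EM typically rest on a new augmentation or parameter expansion designed for the model (Meng and van Dyk, 1997; Liu et al., 1998). Wake–sleep (Hinton et al., 1995) learns the E-step, and its reweighted versions correct the proposal by importance sampling or sequential Monte Carlo (Bornschein and Bengio, 2015; Lawson et al., 2023). A simulation-free variational alternative has recently been proposed (arXiv:2612.41583). We know of no earlier guarantee of monotonicity or rate for a wake phase whose proposal moves with the parameter and is left uncorrected.

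**Related work.** Tying a variational posterior to the prior is known to improve the learning objective in Gaussian models (Adam et al., 2021; Verma et al., 2024). These methods maximize the tied evidence bound. Verma et al. point out that adding a correction to the prior drift does not separate the prior from the data. Our results show that the analogous construction for rates nonetheless removes the dependence on the masking probability. Wildner and Koeppl (2019) also rescale the prior rates, but keep the variational family independent of the parameter during learning.

The likelihood ratio (8) is an instance of the formula for guided processes (Corstanje et al., 2023, Proposition 2.6 and equation 2.7). Freezing an adjoint variable while updating the state and the control is the principle of monotone methods in optimal control (Krotov, 1996; Salomon and Turinici, 2011). The latter authors also average the gradient over a segment. Applied directly to the likelihood, that principle requires the exact filter at each new parameter, whereas (4) requires only forward simulation.

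The proof of Theorem 2 uses the regret calculation of Zinkevich (2003), and sampling a point of the segment appears in Cutkosky et al. (2023). The algebra behind (6) is that of the Householder–John theorem for matrix splittings. The proof of Theorem 6 combines the revealment idea of Schramm and Steif (2010) with an integration by parts in the spirit of Bismut (1984). The dimension-free filtering bounds of Rebeschini and van Handel (2015) concern a different task and require weak interactions.

## B Proofs

### B.1 Proof of Theorem 1

Fix $Y$. Bayes' rule and (1) give
$$\log\frac{dP^\star_\theta}{dP^\star_\phi}=\sum_{\rm jumps}\log\frac{r^\theta}{r^\phi}-\int\!\sum(r^\theta-r^\phi)-\log\frac{p_\theta(Y)}{p_\phi(Y)}.$$
Since $P^\star_\phi=Q_{\phi,\phi}$, formula (1) also gives
$$\log\frac{dQ_{\theta,\phi}}{dP^\star_\phi}=\sum_{\rm jumps}\log\frac{r^\theta}{r^\phi}-\int\!\sum(r^\theta-r^\phi)s^\phi.$$
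The jump terms cancel on subtraction, leaving
$$\log\frac{dP^\star_\theta}{dQ_{\theta,\phi}}=W-\log\frac{p_\theta(Y)}{p_\phi(Y)},\qquad W=\int\!\sum(r^\theta-r^\phi)(s^\phi-1). \tag{8}$$
Now $r^\theta-r^\phi=(\theta-\phi)\cdot\mathbb E_\xi\nabla r^\xi$. Averaging (8) over $Q_{\theta,\phi}$ and $\mathcal D$ proves (4).

Rest points are the fixed points of the continuous map that sends $\theta$ to the projection of $\theta+g(\theta,\phi)$ onto $\Theta$. One exists by Brouwer's theorem. Taking $\vartheta=\phi$ in the definition gives $(\theta-\phi)\cdot g\ge0$, with equality in the interior. ∎

### B.2 Proof of Theorem 2

Let $\theta_0=\phi,\theta_1,\dots$ be the wake iterates, continued indefinitely, so that $\theta^+=\theta_\nu$ with $\nu$ independent of them. Fix $\vartheta\in\Theta$ and put $e_k=\mathbb E|\theta_k-\vartheta|^2$. Projection is nonexpansive, so
$$e_{k+1}-e_k\le2\eta\,\mathbb E[(\theta_k-\vartheta)\cdot g(\theta_k,\phi)]+\eta^2\sigma^2.$$
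The geometric law satisfies $\mathbb E[e_{\nu+1}-e_\nu]=(\mathbb Ee_\nu-e_0)/N$. Hence
$$\mathbb E[(\theta^+-\vartheta)\cdot g(\theta^+,\phi)]\ge\frac{\mathbb E|\theta^+-\vartheta|^2-|\phi-\vartheta|^2}{2\eta N}-\frac{\eta\sigma^2}2. \tag{9}$$
Taking $\vartheta=\phi$ and applying (4) proves (5).

Next take $\vartheta$ attaining $\operatorname{gap}(\phi)$. The functions $\theta\mapsto(\theta-\vartheta)\cdot g(\theta,\phi)$ and $\theta\mapsto|\theta-\vartheta|^2$ are uniformly Lipschitz on $\Theta$, and $g(\phi,\phi)=\nabla\mathcal L(\phi)$. Thus (9) yields
$$\operatorname{gap}(\phi)\le C\Big(1+\frac1{\eta N}\Big)\mathbb E|\theta^+-\phi|+\frac{\eta\sigma^2}2.$$
Since $\mathcal L$ is bounded, summing (5) over phases gives
$$\frac1M\sum_{m=1}^M\mathbb E|\phi_{m+1}-\phi_m|^2\le C\eta N\Big(\frac1M+\eta\Big).$$
Cauchy–Schwarz and $\eta\le1$ complete the proof. ∎

### B.3 Proof of Proposition 3

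We may assume $\mathcal E<\infty$. Averaging (8) over $\tilde Q$ and $\mathcal D$ gives
$$\mathcal L(\theta)-\mathcal L(\phi)=\mathbb E_{\mathcal D}\mathbb E_{\tilde Q}W+\tilde{\mathcal K}-\mathbb E_{\mathcal D}D_{\rm KL}(\tilde Q\,\|\,Q_{\theta,\phi}).$$
The last divergence is at most $\mathcal E$, by (1) and the inequality $\tilde s\log(\tilde s/s)-\tilde s+s\le(\tilde s-s)^2/s$. By Cauchy–Schwarz,
$$\big|\mathbb E_{\mathcal D}\mathbb E_{\tilde Q}W-(\theta-\phi)\cdot\tilde g\big|\le\rho\,\mathbb E_{\mathcal D}\mathbb E_{\tilde Q}\int\!\sum r^\theta|\tilde s-s^\phi|\le\rho\sqrt{\bar n\,\mathcal E},$$
because $\bar n=\mathbb E_{\mathcal D}\mathbb E_{\tilde Q}\int\!\sum r^\theta\tilde s$. ∎

### B.4 Proof of Theorem 4

Put $\phi=\theta^\circ$ and $\theta=\theta^\circ+x$. By (8), the divergence for a fixed $Y$ equals $\log\mathbb Ee^W-\mathbb EW$, with expectations under $Q_{\theta,\phi}$. Here $W=x\cdot A+O(|x|^2)$ uniformly, $A$ is bounded, and $Q_{\theta,\phi}$ is within $O(|x|)$ of $P^\star_\phi$ in total variation. Therefore
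$$\mathcal K(\theta,\phi)=\tfrac12x^\top\Sigma x+O(|x|^3).$$
The quadratic terms of (4) read $-\frac12x^\top Hx=-x^\top Jx+\frac12x^\top\Sigma x$. This proves $J+J^\top=H+\Sigma$.

If $H\succ0$, then $J$ has positive definite symmetric part. The implicit function theorem gives the local rest point, and it is stable because the symmetric part of $\partial_\theta g$ remains negative definite nearby. Differentiating $g(\phi,\phi)=\nabla\mathcal L(\phi)$ gives $\partial_\phi g=J-H$, so $\Gamma=\mathrm{Id}-J^{-1}H$.

Finally, put $y=J^{-1}Hx$. Since $Hx=Jy$,
$$\|x-y\|_H^2=\|x\|_H^2-y^\top(J+J^\top-H)\,y, \tag{10}$$
which is (6). Identity (10) holds for any invertible matrix $J$. ∎

### B.5 Proof of Proposition 5

Repeat the calculation of Appendix B.1 with $Q_{\vartheta,\phi}$. For affine rates, $(\theta-\phi)\cdot\nabla r^\theta=r^\theta-r^\phi$. It follows that $\mathcal L(\theta)-\mathcal L(\phi)-(\theta-\phi)\cdot g_{\omega,1}$ equals
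$$\mathbb E_{\mathcal D}D_{\rm KL}(Q_{\vartheta,\phi}\,\|\,P^\star_\theta)+\mathbb E_{\mathcal D}\mathbb E_{Q_{\vartheta,\phi}}\int\!\sum s^\phi\Big[r^\vartheta\log\frac{r^\theta}{r^\vartheta}-r^\phi\Big(1-\frac{r^\vartheta}{r^\theta}\Big)\Big].$$
By $\log u\ge1-1/u$, the bracket is at least $\omega(1-\omega)(r^\theta-r^\phi)^2/r^\theta\ge0$.

By the chain rule, $J_{\omega,1}$ is affine in $\omega$. It equals $H_{\rm c}$ at $\omega=0$ and $J$ at $\omega=1$.

For general $S$, the importance weight $w$ is constant at $\theta=\phi$. Let $\chi=\nabla_\theta\log w$ there. The $k$th normalized weight has gradient $(\chi_k-\bar\chi)/S$, where $\bar\chi$ is the average over particles. Independence of the particles gives
$$J_{\omega,S}=J_{\omega,1}-(1-1/S)\,\mathbb E_{\mathcal D}\operatorname{Cov}(U,\chi).$$
Differentiating Fisher's identity in the form $\nabla\mathcal L=\mathbb E_{\mathcal D}\big(\mathbb E[wU]/\mathbb E[w]\big)$ gives
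$$H=J_{\omega,1}-\mathbb E_{\mathcal D}\operatorname{Cov}(U,\chi).$$
Eliminating the covariance proves (7). Since $g_{\omega,S}(\phi,\phi)=\nabla\mathcal L(\phi)$, the Jacobian follows as in Appendix B.4. ∎

### B.6 Proof of Theorem 6

Expectations are now under the joint law of $(Z,Y)$ at $\theta^\circ$, and $\nabla\log h_t$ is the gradient with respect to the parameter of the twist. Write $\tau$ for the observation times, and put
$$a_t=\sum_\ell\nabla\lambda_\ell\Big(\frac{h_t(\Phi_\ell Z_t)}{h_t(Z_t)}-1\Big),\qquad A_t=\int_0^ta_u\,du,$$
so that $A_T=A$. Let $U_t$ be the complete-data score of $Z_{[0,t]}$.

**Lemma 8.** *We have*
$$\mathbb E[A-A_t\mid Y,Z_{[0,t]}]=\nabla\log h_t(Z_t),\qquad J=\int_0^T\mathbb E\big[\nabla\log h_t(Z_t)\,a_t^\top\big]\,dt.$$

*Proof.* Given $Y$, jumps have intensity $rs$, so $U_t-A_t$ is a martingale. Fisher's identity for the process started at $(t,Z_t)$ then gives the first formula.

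Given $\tau$ and $Z_{[0,t]}$, the future observations $Y_{>t}$ have probability mass function $h_t(Z_t)$. Since $h_t(z')$ sums to one over these observations for every $z'$,
$$\mathbb E[s_{i,t}(v,Z_t)\mid Z_{[0,t]}]=1. \tag{11}$$

Now differentiate (3) in $\theta$. The derivative of the integrand contributes $\frac12\mathbb E\int\!\sum\nabla^2r\,(s-1)$, which vanishes by (11). By (1), the score of $Q_{\theta,\phi}$ in $\theta$ is $U_T-A_T$. The martingale property gives
$$J=-\int_0^T\mathbb E[a_t(U_T-A_T)^\top]\,dt=-\int_0^T\mathbb E[a_t(U_t-A_t)^\top]\,dt.$$
Again by (11), $\mathbb E[a_tU_t^\top]=0$. Hence
$$J=\int_0^T\mathbb E[a_tA_t^\top]\,dt=\int_0^T\mathbb E[(A-A_t)\,a_t^\top]\,dt,$$
and the first formula finishes the proof. ∎

**Backward exploration.** Construct the prior from independent Poisson clocks of rates $\lambda_\ell$, applying $\Phi_\ell$ whenever clock $\ell$ rings. Define a set of sites $R_t$ by running time backward from $T$, starting from the empty set:

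- At a snapshot time, add the revealed sites.
- At a ring whose support meets the current set, add that support and call the ring *explored*.

The revealed entries at times at least $t$ are determined by the restriction of $Z_t$ to $R_t$, the explored rings after $t$, and the channel noise. Between snapshots, the set grows by at most $b$ sites at a rate of at most $b^2$ times its size. Therefore
$$\mathbb E[\,|R_t|\mid\tau\,]\le e^{b^3T}K\epsilon d. \tag{12}$$

**Lemma 9.** *For every $t$, $\mathbb E[\,|\nabla\log h_t(Z_t)|^2\mid\tau\,]\le C\epsilon d$. Moreover, if $|f|\le1$ and $f$ depends on $k$ sites, then $|\nabla\mathbb Ef(Z_t)|\le C\sqrt k$.*

*Proof.* Read backward, the explored rings after $t$ form a point process. Label $\ell$ has intensity $\lambda_\ell$ while $D_\ell$ meets the current set, and intensity zero otherwise. The score of this process is the compensated sum of $\nabla\log\lambda_\ell$ over its points, and its second moment is at most $b^4T\,\mathbb E[\,|R_t|\mid\tau\,]$.

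Given $Z_t=z$, the future observations are a function of this process, the masks and the channel noise, and the function does not involve $\theta$. Their score $\nabla\log h_t(z)$ is therefore a conditional expectation of the score above. Jensen's inequality and (12) give the first claim. For the second, start the exploration from the $k$ sites at time $t$ and use Cauchy–Schwarz. ∎

The factor $a_t$ is harder to control, because it is the response to a perturbation concentrated at one instant. We spread that perturbation over a short interval.

**Lemma 10.** *Let $t<\tau_K$, let $\tau^+$ be the first snapshot time after $t$, and put $u=\min\{\tau^+-t,\ 1/(2eb^3)\}$. Then*
$$\mathbb E[\,|a_t|^2\mid\tau\,]\le C\epsilon d/u.$$

*Proof.* Condition on $\tau$, on $Z_t=z$, on the masks, on the channel noise and on the rings after $t+u$. Then $R=R_{t+u}$ is fixed, and $Y_{>t}$ is a function of the restriction of $Z_{t+u}$ to $R$. Let $\pi$ be the configuration of rings in $(t,t+u)$.

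**Step 1: Inserting a ring.** Join two rings when their supports meet, and call the connected components *clusters*. The *pattern* of $\pi$ records, for each cluster, the word formed by its labels in time order. Maps with disjoint supports commute, so the pattern determines $Z_{t+u}$.

A given time-ordered word of $n$ labels has probability $e^{-u\sum_\ell\lambda_\ell}\,u^n\prod\lambda/n!$, where the product runs over its letters. A pattern whose clusters have sizes $n_1,\dots,n_k$ arises from $n!/\prod_jn_j!$ such words.

Let $\ell\pi$ denote $\pi$ with an extra ring $\ell$ placed before all others. A pattern can arise from $\ell\pi$ only if one of its clusters, say cluster $j$, starts with $\ell$. A fraction $n_j/n$ of its words then start with $\ell$. Deleting this first letter multiplies the probability of a word by $n/(u\lambda_\ell)$. Thus, for every bounded function $F$ of the pattern,
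$$\mathbb EF(\ell\pi)=\mathbb E[F(\pi)\,\Xi_\ell],\qquad \Xi_\ell=\frac1{u\lambda_\ell}\sum_{\mathcal C}|\mathcal C|\,\mathbf 1\{\ell(\mathcal C)=\ell\}. \tag{13}$$
Here $\ell(\mathcal C)$ is the first label of the cluster $\mathcal C$, and $|\mathcal C|$ is its number of rings.

**Step 2: Localization.** Let $\Lambda(\pi)$ be the set of labels whose support meets $R$, or meets the support of a cluster that meets $R$.

- If $\ell\notin\Lambda(\pi)$, inserting $\ell$ leaves the clusters meeting $R$ unchanged. Then $Y_{>t}$ is unchanged and $\ell\notin\Lambda(\ell\pi)$.
- If $\ell\in\Lambda(\pi)$, then $\ell\in\Lambda(\ell\pi)$.

Hence, for a function $f$ of $Y_{>t}$ and $F=f\,\mathbf 1\{\ell\in\Lambda\}$, we have $f(\ell\pi)-f(\pi)=F(\ell\pi)-F(\pi)$. Apply (13), multiply by $\nabla\lambda_\ell$ and sum over $\ell$. A cluster has its first label in $\Lambda$ exactly when it meets $R$, so
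$$\sum_\ell\nabla\lambda_\ell\,\mathbb E[f(\ell\pi)-f(\pi)]=\mathbb E[f\,\Xi],\qquad \Xi=\frac1u\sum_{\mathcal C\text{ meets }R}|\mathcal C|\,\nabla\log\lambda_{\ell(\mathcal C)}-\sum_{\ell\in\Lambda}\nabla\lambda_\ell.$$
Taking $f=1$ shows that $\Xi$ has conditional mean zero.

Running $\ell\pi$ from $z$ is the same as running $\pi$ from $\Phi_\ell z$. After averaging over the masks, the noise and the later rings, the left side therefore becomes $\mathbb E[f\,a_t\mid\tau,Z_t=z]$. Consequently,
$$a_t=\mathbb E[\,\Xi\mid\tau,Z_t,Y_{>t}\,]. \tag{14}$$

**Step 3: Variance.** We use the Poisson Poincaré inequality (Last and Penrose, 2018, Theorem 18.7). For a Poisson process $\pi$ of intensity $\mu$ and a square-integrable $F$, it states that
$$\operatorname{Var}F\le\int\mathbb E\big[(F(\pi\cup\{x\})-F(\pi))^2\big]\,\mu(dx).$$

Add a ring with label $\ell$ at any time in the interval, and let $n_\ell$ be the size of its cluster. If this cluster does not meet $R$, then $\Xi$ is unchanged. Otherwise $\Xi$ changes by at most $Cn_\ell/u$.

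The cluster is dominated by a branching process with Poisson offspring of mean $b^2u$. Hence
$$\mathbb P(n_\ell\ge k)\le\mathbb P\big(\mathrm{Poisson}((k-1)b^2u)\ge k-1\big)\le(eb^2u)^{k-1}.$$
At most $|R|b^k$ labels can belong to a cluster of size $k$ that meets $R$. Each label has intensity at most $bu$ on the interval, and $eb^3u\le1/2$. Under our conditioning, it follows that
$$\mathbb E|\Xi|^2\le\frac{C|R|}u\sum_{k\ge1}k^2b^k(eb^2u)^{k-1}\le\frac{C|R|}u.$$
Combining this with (12), (14) and Jensen's inequality proves the lemma. ∎

To finish the proof of Theorem 6, note that $a_t=0$ for $t\ge\tau_K$. Lemmas 8–10 and Cauchy–Schwarz give
$$\|J\|\le C\epsilon d\;\mathbb E\int_0^{\tau_K}\big(1+(\tau^+-t)^{-1/2}\big)\,dt\le C\epsilon d\,\big(T+2K\sqrt T\big).\qquad∎$$

### B.7 Proof of Theorem 7

The SIRS model satisfies (A3), with three labels per site and one label for each directed edge of positive weight. Every $\lambda_\ell$ is linear in $\theta$, and $b$ depends only on $\Delta$ and $\theta^\circ$. It remains to bound $H$ and $\Sigma$ from below. Throughout, $x\in\mathbb R^4$ is a unit vector.

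**Lemma 11.** $x^\top Hx\ge c\epsilon d$.

*Proof.* Here $H$ is the Fisher information of $Y$. Choose one snapshot at random, so that its time $t$ is uniform on $[0,T]$. Let $X_v$ count its revealed entries with value $v$, and put $m_v(t)=d^{-1}\sum_i\mathbb P(Z^i_t=v)$. Given $t$,
$$\mathbb EX_v=\epsilon d\,\big(\delta+(1-3\delta)m_v(t)\big),\qquad \operatorname{Var}X_v\le\epsilon d+\epsilon^2\operatorname{Var}\sum_i\mathbf 1\{Z^i_t=v\}.$$

The number of sites affected by one added ring is dominated by a branching process with bounded rates, and so has bounded second moment. By the Poisson Poincaré inequality, the last variance is at most $Cd$. The Cramér–Rao inequality, applied given $t$, now yields
$$x^\top Hx\ge c\epsilon d\int_0^T\big[(x\cdot\nabla m_{\mathsf I})^2+(x\cdot\nabla m_{\mathsf R})^2\big]\,dt. \tag{15}$$

The forward equations give the following time derivatives at $t=0$:
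$$m_{\mathsf I}'=\alpha_0,\qquad m_{\mathsf R}''=\alpha_0\beta,\qquad m_{\mathsf I}''=\alpha_0(\alpha_1\bar w-\alpha_0-\beta),\qquad m_{\mathsf R}'''=\beta m_{\mathsf I}''-\alpha_0\beta\gamma.$$
Their Jacobian with respect to $(\alpha_0,\beta,\alpha_1,\gamma)$ is triangular, with bounded entries and diagonal $(1,\alpha_0,\alpha_0\bar w,-\alpha_0\beta)$. Its inverse is therefore bounded. So one of the two functions $x\cdot\nabla m_v$ has a cubic Taylor polynomial with a coefficient of size at least $c$.

The fourth time derivative of $m_v$ is an average of the expectations of the functions $(L^\theta)^4\mathbf 1\{z^i=v\}$. These depend on boundedly many sites, and they and their $\theta$-gradients are bounded. By Lemma 9, $|\nabla\partial_t^4m_v|\le C$.

In $L^2[0,t_1]$, for $t_1\le\min(1,T)$, the Taylor polynomial thus has norm at least $ct_1^{7/2}$, and the remainder has norm at most $Ct_1^{9/2}$. Choosing $t_1$ small bounds the integral in (15) from below. ∎

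Let $G(z)=\prod_jG^j(z^j)$ be the last potential. Ratios of values of each factor $G^j$ lie in $[\delta,1/\delta]$. By linearity, $L^\zeta$ is defined for complex $\zeta$.

**Lemma 12.** *There is a constant $\varrho>0$ such that, whenever $z$ and $z'$ differ at one site $i$, the function*
$$F(\zeta)=\log\frac{(e^{L^\zeta}G)(z')/G(z')}{(e^{L^\zeta}G)(z)/G(z)},\qquad F(0)=0,$$
*is analytic and bounded by $2\log2$ on $\{\zeta\in\mathbb C^4:|\zeta|<\varrho\}$.*

*Proof.* We use the polymer argument of Gruber and Kunz (1971). Expand the exponential in words and group them by pattern, as in Lemma 10. This gives
$$(e^{L^\zeta}G)(z)/G(z)=e^{-\sum_\ell\lambda_\ell(\zeta)}\,\Omega_z(\mathcal I).$$
Here $\Omega_z(V)$ is the sum of $\prod_j\psi_z(X_j)$ over all families of disjoint nonempty sets $X_j\subset V$. The weight $\psi_z(X)$ is the sum, over connected words $\ell_1\cdots\ell_n$ with total support $X$, of
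$$\frac{\lambda_{\ell_1}(\zeta)\cdots\lambda_{\ell_n}(\zeta)}{n!}\,\frac{G(\Phi_{\ell_n}\cdots\Phi_{\ell_1}z)}{G(z)}.$$
It depends on $z$ only through its restriction to $X$.

The words using exactly a given set of labels contribute at most $\prod_\ell\delta^{-1}(e^{|\lambda_\ell(\zeta)|}-1)$ in absolute value, with the product taken over that set. At most $C^k$ connected sets of $k$ labels cover a given site, and each covers at most $2k$ sites. For small $\varrho$, therefore,
$$\sum_{X\ni j}2^{|X|}|\psi_z(X)|\le1\quad\text{for every site }j.$$

We claim that $\Omega_z(V)\neq0$ and $|\Omega_z(V)/\Omega_z(V\setminus j)-1|\le1/2$ for all $j\in V$. This follows by induction on $|V|$ from
$$\frac{\Omega_z(V)}{\Omega_z(V\setminus j)}=1+\sum_{X:\ j\in X\subset V}\psi_z(X)\,\frac{\Omega_z(V\setminus X)}{\Omega_z(V\setminus j)},$$
since the induction hypothesis bounds the last ratio by $2^{|X|-1}$ in modulus.

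Finally, $\Omega_z(\mathcal I\setminus i)=\Omega_{z'}(\mathcal I\setminus i)$. Thus $F$ is the difference of the principal logarithms of two analytic functions with values within $1/2$ of $1$. ∎

**Lemma 13.** $x^\top\Sigma x\ge c\epsilon d$.

*Proof.* By Lemma 8, the martingale $\mathbb E[A\mid Y,Z_{[0,t]}]$ equals $A_t+\nabla\log h_t(Z_t)$. It jumps by $\nabla\log s$ at each jump of $Z$, so
$$x^\top\Sigma x\ge\mathbb E\int\!\sum rs\,(x\cdot\nabla\log s)^2. \tag{16}$$

Restrict to the event that $\tau_K\ge3T/4$ and all other snapshots precede $T/2$, which has probability at least $c$. Consider $t=\tau_K-u$ with $0<u\le u_1$, where $u_1\le T/4$ is a small constant. Then $h_t=e^{L^{u\theta}}G$.

Let $z=Z_t$, and let $z'$ result from the unique allowed move at site $i$. Its rate satisfies $r\ge c$. Lemma 12 and Cauchy's estimates give $s\ge\delta/4$ and
$$x\cdot\nabla\log s=u\Big(\frac{L^xG}G(z')-\frac{L^xG}G(z)\Big)+O(u^2). \tag{17}$$
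Write $r^x_j(z)$ for the rate at site $j$ with $\theta$ replaced by $x$, and $v+1$ for the next state in the SIRS cycle. Then
$$\frac{L^xG}G(z)=\sum_jr^x_j(z)\Big(\frac{G^j(z^j+1)}{G^j(z^j)}-1\Big).$$

Consider the event that, in the last snapshot, site $i$ is revealed with value $z^i$ and all its neighbors are masked. Given $\tau$ and $Z_t$, it has probability at least $\epsilon\delta2^{-\Delta}$. On this event, the terms of the neighbors vanish and the terms of all other sites $j\ne i$ cancel. The bracket in (17) then equals $r_i^x(z)(1-3\delta)/(1-2\delta)$. Substituting into (16) gives
$$x^\top\Sigma x\ge c\epsilon\int_0^{u_1}\Big(u^2\inf_{T/2\le t\le T}\sum_i\mathbb E\,r_i^x(Z_t)^2-Cu^4d\Big)\,du. \tag{18}$$

For $t\in[T/2,T]$, every configuration of site $i$ and its neighbors has probability at least $c$. Indeed, it suffices to prescribe boundedly many single-site rings and to forbid all other rings touching these sites. With $w_i=\sum_jw_{ij}$, it follows that
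$$\sum_i\mathbb E\,r_i^x(Z_t)^2\ge c\sum_i\big[x_{\alpha_0}^2+(x_{\alpha_0}+w_ix_{\alpha_1})^2+x_\beta^2+x_\gamma^2\big]\ge cd,$$
where the last step uses Jensen's inequality and $\bar w\ge w_0$. Taking $u_1$ small in (18) proves the lemma. ∎

**Combining the bounds.** Theorem 6 gives $\|J\|\le C\epsilon d$. Since $H\preceq J+J^\top$, also $\|H\|\le C\epsilon d$. The matrix $H_{\rm c}$ is the Fisher information of the full path. It does not depend on $\epsilon$ and it dominates $H$, so Lemma 11 at $\epsilon=1/2$ gives $H_{\rm c}\succeq cd\,\mathrm{Id}$.

For part 1, equation (7), Theorem 4 and Lemmas 11 and 13 give
$$\|J_{1,S}\|\le C\epsilon d,\qquad J_{1,S}+J_{1,S}^\top-H=\Big(1-\frac1S\Big)H+\frac1S\Sigma\succeq c\epsilon d\,\mathrm{Id}.$$
Put $y=J_{1,S}^{-1}Hx$. Then $|y|^2\ge|Hx|^2/(C\epsilon d)^2\ge c\|x\|_H^2/(\epsilon d)$. Identity (10) yields $\|\Gamma_{1,S}x\|_H^2\le(1-c)\|x\|_H^2$, which proves part 1 after decreasing $c$.

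For part 2, equation (7) shows that $SJ_{\omega,S}$ differs from $(1-\omega)H_{\rm c}$ by a matrix of norm $O(S\epsilon d)$. If $|1-\omega|\ge CS\epsilon$ with $C$ large, it is invertible and
$$\|J_{\omega,S}^{-1}H\|\le\frac{CS\epsilon}{|1-\omega|}.$$
This bounds the distance from each eigenvalue of $\Gamma_{\omega,S}$ to $1$. If also $\omega>1$, the symmetric part of $J_{\omega,S}$ is negative definite. By (10), $\Gamma_{\omega,S}$ then strictly expands the $H$-norm, so all its eigenvalues have modulus greater than one. ∎
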